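\documentclass[11pt]{llncs}
\usepackage{amssymb,amsmath,stmaryrd,xspace,fullpage}

\newcommand{\f}[1]{\mathcal{#1}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\FOL}{\textsc{Fo}\xspace}
\newcommand{\dl}{\ensuremath{\textsc{DL-Lite}_{R,\sqcap}}\xspace}
\newcommand{\tp}{\mathit{tp}}
\newcommand{\code}{\mathit{code}}
\newcommand{\I}{\f{I}}
\newcommand{\J}{\f{J}}
\newcommand{\M}{\f{M}}
\newcommand{\N}{\f{N}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\lt}[1]{\mathsf{#1}}
\newcommand{\ex}{\hspace*{\fill}$\clubsuit$}

\title{The Expressive Power and Succinctness of \dl}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We determine which first-order formulas without constants can be written in the
description logic \dl, and at what cost. A formula in one free variable is
equivalent to a \dl concept (or to $\top$) iff it is closed under simulations
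that relate sets to sets. Variants of this condition characterize conjunctions
of concepts and, among satisfiable sentences, TBoxes with role inclusions. The
three theorems hold over arbitrary and over finite interpretations, with optimal
bounds on the nesting of existential restrictions. We then show that rewriting a
formula as a conjunction of concepts or as a TBox, when possible, incurs at most
a doubly exponential blow-up, and that a doubly exponential blow-up can be
necessary. For conjunctions without inverse roles the blow-up is singly
exponential.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{intro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The \textsc{DL-Lite} description logics (DLs) are small fragments of first-order
logic (\FOL) designed for querying data through ontologies. Among them, \dl
\cite{Calvanese2006} offers conjunction on the left of concept inclusions,
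qualified existential restrictions on the right, and inclusions between roles.
We ask \textit{(i)} which \FOL formulas can be rewritten in this logic and
\textit{(ii)} how large the rewriting has to be.

The model for the first question is van Benthem's characterization of modal
logic by bisimulations \cite{vanBenthem1976}, which Rosen extended to finite
structures \cite{Rosen1997}. Kurtonina and de Rijke \cite{Kurtonina1999} treated
DLs without disjunction by relating sets to points. Following them, Thorne
\cite[Theorem~2]{Thorne2014} stated that a formula is equivalent to a \dl concept
iff it is closed under a simulation of this kind, and argued that assertions
admit no such characterization. The statement for concepts needs a repair, as we
show in Proposition~\ref{p:norel}. The closest further work is that of Lutz, Piro
and Wolter \cite{Lutz2011}. They characterize the concepts and TBoxes of
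$\textsc{DL-Lite}_{\mathit{horn}}$, which has neither qualified existential
restrictions nor role inclusions, and those of $\f{EL}$. They work over arbitrary
interpretations and use compactness. Jung et al.\ \cite{Jung2019} study
set-to-point simulations for Horn $\f{ALC}$, also over finite interpretations.

Our first contribution is an answer to \textit{(i)} for the concepts of \dl, for
their conjunctions (Theorem~\ref{t:concepts}) and, in the case of satisfiable
sentences, for TBoxes (Theorem~\ref{t:tbox}). It holds over arbitrary and over
finite interpretations. A formula of quantifier rank $q\geq 1$ needs at most
$2^q-1$ nested qualified existential restrictions, a sentence of rank $q\geq 2$
needs at most $2^{q-1}-1$, and both numbers are attained. We do not treat
constants or ABoxes.

Our second contribution is an answer to \textit{(ii)}, which to our knowledge has
not been studied. In the {\L}o\'s--Tarski and homomorphism preservation theorems
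the blow-up is non-elementary \cite{Dawar2007,Rossman2008}, and work on query
rewriting \cite{Bienvenu2018} measures translations from DLs into \FOL. We show
that the blow-up from \FOL to \dl is doubly exponential, for conjunctions of
concepts and for TBoxes (Theorem~\ref{t:lower}). For conjunctions, the second
exponential is due to inverse roles, since it disappears without them
(Theorem~\ref{t:forward}). This last result rests on a circuit lower bound of
Beame \cite{Beame1990}. The idea of using circuit lower bounds to sharpen a
preservation theorem is Rossman's \cite{Rossman2017}.

Section~\ref{prelim} fixes notation. Sections~\ref{sim} and~\ref{tbox}
characterize concepts and TBoxes, and Section~\ref{size} proves the size bounds.
Section~\ref{neg} shows that neither the simulations nor the nesting bounds can
be simplified in the obvious ways. Section~\ref{concl} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
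\section{Preliminaries}\label{prelim}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $\Sigma$ be a finite signature of concept names $A$ and role names $P$, with
at least one of each (two in the examples and lower bounds). All formulas and
concepts are over $\Sigma$, and \FOL formulas may use equality. We use the syntax
of \cite{Thorne2014}:\footnote{There the first alternative for $E$ is an
undefined symbol $C$, which we read as a left concept.}
\begin{itemize}
\item $R ::= P \mid P^-$ (roles) and $B ::= A \mid \exists R$ (basic concepts),
\item $D ::= B \mid D\sqcap D'$ (left concepts),
\item $E ::= D \mid \neg B \mid \exists R.E$ (right concepts).
\end{itemize}
We also count $\top$ as a right concept, but not as a left one. As
$\exists R.\top$ means $\exists R$, this adds only the trivial concept. Every
right concept has the form $\exists w.L:=\exists R_1.\cdots\exists R_\ell.L$,
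where $w=R_1\cdots R_\ell$ is a possibly empty word of roles and the {\em end}
$L$ is $\top$, $D$ or $\neg B$. We call $\ell$ its {\em length}. We ignore the
order and repetition of conjuncts, so there are finitely many right concepts of
each length.

An {\em inclusion} is an assertion $D\sqsubseteq E$, whose length is that of $E$,
or $R\sqsubseteq R'$, of length $0$. A {\em TBox} is a finite set of inclusions.
The {\em size} of an expression is its number of symbols.

Interpretations $\I=(\Delta^\I,\cdot^\I)$ have non-empty domains, and the
semantics is the usual one. The relation $w^\I$ is the composition of the roles
in $w$, and $\phi^\I$ is the set defined by a formula $\phi(x)$. The {\em type}
$\tp(d)$ of an element is the set of basic concepts it satisfies. For a non-empty
set $X$ we put $\tp(X):=\bigcap_{d\in X}\tp(d)$. The empty conjunction is $\top$.

Throughout, $\K$ is either the class of all interpretations or the class of
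finite ones. {\em Satisfiability, entailment, equivalence and closure are all
relative to $\K$.}

The {\em $k$-ball} of $d$ is the subinterpretation induced by the elements that
can be reached from $d$ in at most $k$ steps along roles, with $d$ distinguished
as its centre. The following form of locality is standard. The game argument
follows Otto \cite{Otto2006}.

\begin{lemma}\label{l:ef}
Let $k=2^q-1$. Suppose that every $k$-ball of $\f{U}$ or $\f{V}$ occurs, up to
isomorphism, in at least $q+1$ connected components of each of $\f{U}$ and
$\f{V}$. Then elements of $\f{U}$ and $\f{V}$ with isomorphic $k$-balls satisfy
the same formulas of rank at most $q$, and $\f{U}$ and $\f{V}$ satisfy the same
sentences of rank at most $q+1$.
\end{lemma}

\begin{proof}
Play the $q$-round Ehrenfeucht--Fra\"iss\'e game from the two elements. With $j$
rounds left, Duplicator keeps the pebbled pairs divided into clusters such that:
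\begin{itemize}
\item the pairs of a cluster belong to one isomorphism between $k$-balls and lie
within distance $2^q-2^j$ of the centres;
\item on both sides, pebbles of different clusters are at distance more than
$2^j$.
\end{itemize}
If Spoiler plays within distance $2^{j-1}$ of a pebble, she answers by the
isomorphism of its cluster. The connecting path stays within distance
$2^q-2^{j-1}\leq k$ of the centre, so her answer is within distance $2^{j-1}$ of
the partner pebble. The triangle inequality gives the invariant. Otherwise she
opens a new cluster by playing an element with an isomorphic $k$-ball in a
component without pebbles. At the end different clusters are disjoint and
non-adjacent, so she wins. The second claim follows, because a sentence of rank
at most $q+1$ is a boolean combination of sentences $\exists x\,\psi$ with $\psi$
of rank at most $q$. \qed
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
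\section{Simulations for Concepts}\label{sim}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Right concepts are closed under neither disjunction nor conjunction. As in
\cite{Kurtonina1999,Thorne2014}, the first fact calls for sets on the left of a
simulation. The second calls for sets on the right, as in the subset construction
for automata.

A {\em simulation} from $\I$ to $\J$ is a set $\f{B}$ of pairs of non-empty sets
$X\subseteq\Delta^\I$, $Y\subseteq\Delta^\J$ such that, for all $(X,Y)\in\f{B}$:
\begin{itemize}
\item some $e\in Y$ has $\tp(X)\subseteq\tp(e)$;
\item if $X\cap B^\I=\emptyset$, then $Y\not\subseteq B^\J$;
\item if every element of $X$ has an $R$-successor in $X'$, then
$(X',Y')\in\f{B}$ for some set $Y'$ of $R$-successors of elements of $Y$.
\end{itemize}
We write $(\I,X)\preceq(\J,Y)$ if some simulation contains $(X,Y)$. A formula
$\phi(x)$ is {\em closed under simulations} if $X\subseteq\phi^\I$ and
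$(\I,X)\preceq(\J,Y)$ imply $Y\cap\phi^\J\neq\emptyset$, for all $\I,\J\in\K$. It
is {\em pointwise closed} if this holds whenever $Y$ is a singleton.

\begin{lemma}\label{l:hm}
For non-empty $X$ and $Y$, we have $(\I,X)\preceq(\J,Y)$ iff every right concept
that holds throughout $X$ holds somewhere in $Y$.
\end{lemma}

\begin{proof}
From left to right, use induction on the length. The first two clauses cover the
ends, and the third, with $X':=E^\I$, covers $\exists R.E$.

Conversely, the pairs with the stated property form a simulation. For the first
two clauses consider $\bigsqcap\tp(X)$ and $\neg B$. For the third, let $Y'$
consist of all $R$-successors of elements of $Y$. If $E$ holds throughout $X'$,
then $\exists R.E$ holds throughout $X$, so $E$ holds somewhere in $Y'$. Taking
$E=\top$ shows that $Y'\neq\emptyset$. \qed
\end{proof}

\begin{lemma}\label{l:local}
Let $\phi(x)$ be pointwise closed and of rank at most $q$. Elements of
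$\I,\J\in\K$ agree on $\phi$ if \textit{(i)} they satisfy the same right
concepts, or \textit{(ii)} their $(2^q-1)$-balls are isomorphic.
\end{lemma}

\begin{proof}
Part \textit{(i)} follows from Lemma~\ref{l:hm}. In particular, forming a finite
disjoint union does not change the truth of $\phi$ at an element. For
\textit{(ii)}, apply Lemma~\ref{l:ef} with $\f{U}=\f{V}$ the disjoint union of
$q+1$ copies of $\I\uplus\J$. \qed
\end{proof}

The next construction takes the place of compactness. It turns agreement with
$\I$ on short concepts into agreement on all concepts, while keeping certain
$k$-balls fixed. Let $\I,\J\in\K$ and $k\geq 1$.

For an undirected graph $G$ without isolated vertices, the elements of
$\J\times G$ are the pairs $(e,i)$ with $e\in\Delta^\J$ and $i$ a vertex. Concept
names are inherited from $e$, and $P$ relates $(e,i)$ to $(e',i')$ iff
$(e,e')\in P^\J$ and $i,i'$ are adjacent. Walks project to $\J$ and lift from it.
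So $(e,i)$ and $e$ satisfy the same right concepts, and $\J\times G$ and $\J$
satisfy the same inclusions. The {\em strip} is $\J\times G$ for the path $G$ on
$-k,\dots,k$. The {\em cylinder} $\N$ is $\J\times G$ for the cycle $G$ on the
integers modulo $2k+2$.

Let $\I^*$ be the power structure of Feder and Vardi \cite{Feder1998}. Its
elements are the non-empty sets $X\subseteq\Delta^\I$. We put $X$ in $A$ iff
$X\subseteq A^\I$. We put $(X,X')$ in $R$ iff each element of $X$ has an
$R$-successor in $X'$ and each element of $X'$ has an $R$-predecessor in $X$.
The type of the element $X$ is $\tp(X)$, and role inclusions true in $\I$ are
true in $\I^*$. Moreover,
\begin{equation}\label{eq:power}
X\subseteq E^\I \quad\text{implies}\quad X\in E^{\I^*}.
\end{equation}
This is an induction on the length: for $\exists R.E'$, move to the set of those
$R$-successors of elements of $X$ that satisfy $E'$.

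Finally, let $\M$ be the disjoint union of the strip and $\I^*$, with the
following edges added for every role $R$. Whenever $(X,X')\in R^{\I^*}$ and
$\tp(X)\subseteq\tp(e)$, make $X'$ an $R$-successor of $(e,k)$ and of $(e,-k)$.
Both $\M$ and $\N$ belong to $\K$.

\begin{lemma}\label{l:graft}
\begin{enumerate}
\item[(i)] Elements of the strip and of $\I^*$ keep their types in $\M$, and
still satisfy the right concepts they satisfied. Role inclusions true in both
$\I$ and $\J$ are true in $\M$.
\item[(ii)] The $k$-balls of $(e,0)$ in $\M$ and in $\N$ are isomorphic.
\item[(iii)] Let $E^\I\neq\emptyset$ and $|i|\leq k$. There is a right concept
$E'$ of length at most $k$ such that $E^\I\subseteq E'^{\I}$, and
$e\in E'^{\J}$ implies $(e,i)\in E^\M$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{(i)} A new $R$-edge leads from an element that already satisfies
$\exists R$ to one that already satisfies $\exists R^-$. So types are unchanged,
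and old walks still witness right concepts. Each new edge is copied from a pair
of $\I^*$ together with all roles that hold on that pair, so role inclusions are
respected.

\textit{(ii)} Both balls are the $k$-ball of $(e,0)$ in the strip. Indeed,
$\I^*$ is at distance more than $k$ from $(e,0)$, and $k$ and $-k$ are not
adjacent in the cycle.

\textit{(iii)} If $E$ has length at most $k$, take $E':=E$. Otherwise write
$E=\exists uv.L$ with $|u|=k-|i|$, so that $v$ is non-empty. The set
$X:=(\exists v.L)^\I$ is non-empty. Put $E':=\exists u.\bigsqcap\tp(X)$. Then
$E^\I\subseteq E'^{\I}$. If $e\in E'^{\J}$, a $u$-walk leads from $e$ to some
$e'$ with $\tp(X)\subseteq\tp(e')$. Lift it to the strip, starting at $(e,i)$ and
always moving away from layer $0$. It ends at $(e',\pm k)$. By (\ref{eq:power}),
$X$ satisfies $\exists v.L$ in $\I^*$, and the first edge of a witnessing walk
has been copied to $(e',\pm k)$. Hence $(e,i)\in E^\M$. \qed
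\end{proof}

\begin{theorem}\label{t:concepts}
Let $\phi(x)$ be a \FOL formula of rank at most $q$, where $q\geq 1$. Over
arbitrary interpretations, and also over finite ones:
\begin{enumerate}
\item[(i)] $\phi$ is equivalent to a right concept (possibly $\top$) iff it is
closed under simulations;
\item[(ii)] $\phi$ is equivalent to a conjunction of right concepts iff it is
pointwise closed.
\end{enumerate}
In both cases concepts of length at most $2^q-1$ suffice.
\end{theorem}

\begin{proof}
The conditions are necessary by Lemma~\ref{l:hm}. For sufficiency, let $\phi$ be
pointwise closed and put $k:=2^q-1$. If $\phi$ is unsatisfiable, it is equivalent
to $\exists P.\neg\exists P^-$. Otherwise let $\f{E}$ be the finite set of right
concepts of length at most $k$ that $\phi$ entails. For each other right concept
of length at most $k$, choose a member of $\K$ in which the entailment fails. Let
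$\I$ be the disjoint union of these interpretations and put $X:=\phi^\I$. By
Lemma~\ref{l:local}, $X$ is non-empty, and a right concept of length at most $k$
holds throughout $X$ iff it belongs to $\f{E}$.

Suppose that $\J\in\K$ and that each member of $\f{E}$ holds somewhere in
$Y\subseteq\Delta^\J$. Form $\M$ and $\N$. If $E$ holds throughout $X$, then the
concept $E'$ of Lemma~\ref{l:graft}\textit{(iii)}, for $i=0$, belongs to $\f{E}$.
So $E$ holds somewhere in $Y\times\set{0}$, and Lemma~\ref{l:hm} gives
\begin{equation}\label{eq:sim}
(\I,X)\preceq(\M,Y\times\set{0}).
\end{equation}
By Lemmas~\ref{l:local} and~\ref{l:graft}\textit{(ii)} we also have
\begin{equation}\label{eq:back}
(e,0)\in\phi^\M \quad\text{iff}\quad (e,0)\in\phi^\N
\quad\text{iff}\quad e\in\phi^\J.
\end{equation}

For \textit{(ii)}, let $e$ satisfy $\bigsqcap\f{E}$ in $\J$ and take
$Y:=\set{e}$. Then $e\in\phi^\J$ by (\ref{eq:sim}) and (\ref{eq:back}). So $\phi$
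is equivalent to $\bigsqcap\f{E}$.

For \textit{(i)}, let $\phi$ be closed under simulations and suppose that no
member of $\f{E}$ entails $\phi$. Let $\J$ be a disjoint union of counterexamples,
one for each member, and take $Y:=\Delta^\J\setminus\phi^\J$. Then (\ref{eq:sim})
and (\ref{eq:back}) give an element of $Y$ that satisfies $\phi$, a
contradiction. So $\phi$ is equivalent to a member of $\f{E}$. \qed
\end{proof}

\begin{example}
The formula $\exists y(P(x,y)\land A(y)\land\neg A'(y))$ is not equivalent to a
conjunction of right concepts. Let $\I$ be a single $P$-edge $(d,d')$ with $d'$
in $A$. Let $\J$ have $P$-edges $(e,e_1)$ and $(e,e_2)$, with $e_1$ in $A$ and
$A'$. No other atoms hold. The pairs $(X,\set{e})$ with $d\in X$ and
$(X,\set{e_1,e_2})$ with $d'\in X$ form a simulation, but the formula holds at
$d$ and fails at $e$. \ex
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
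\section{Simulations for TBoxes}\label{tbox}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We say that there is a {\em global simulation} from $\I$ to $\J$, written
$\I\Rightarrow\J$, if:
\begin{itemize}
\item for each $e\in\Delta^\J$ of non-empty type there is an $X$ with
$\tp(e)\subseteq\tp(X)$ and $(\I,X)\preceq(\J,\set{e})$;
\item whenever $\J$ has an $R$-edge that is not an $R'$-edge, so has $\I$.
\end{itemize}
A sentence $\phi$ is {\em closed under global simulations} if $\I\models\phi$ and
$\I\Rightarrow\J$ imply $\J\models\phi$. It is {\em closed under disjoint unions}
if the disjoint union of two models is a model. The latter condition, a form of
which appears in \cite{Lutz2011}, is not inherited by disjunctions. This is how
we avoid the obstacle of \cite[Theorem~3]{Thorne2014}.

\begin{lemma}\label{l:global}
$\I\Rightarrow\J$ iff every inclusion true in $\I$ is true in $\J$.
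\end{lemma}

\begin{proof}
The second clause says exactly that role inclusions transfer. Assume the first
clause, and let $\I\models D\sqsubseteq E$ and $e\in D^\J$. The set $X$ given for
$e$ satisfies $X\subseteq D^\I\subseteq E^\I$, so $e\in E^\J$ by
Lemma~\ref{l:hm}.

Conversely, assume that concept inclusions transfer. Given $e$ of non-empty type,
put $D:=\bigsqcap\tp(e)$ and $X:=D^\I$. If $X$ were empty, then for
$B\in\tp(e)$ the inclusion $D\sqsubseteq\neg B$ would hold in $\I$ and fail at
$e$. If $E$ holds throughout $X$, then $D\sqsubseteq E$ transfers, so
$e\in E^\J$. Now apply Lemma~\ref{l:hm}. \qed
\end{proof}

\begin{theorem}\label{t:tbox}
Over arbitrary interpretations, and also over finite ones, a satisfiable \FOL
sentence $\phi$ is equivalent to a \dl TBox iff it is closed under disjoint
unions and global simulations. If $\phi$ has rank at most $q$, where $q\geq 2$,
then inclusions of length at most $2^{q-1}-1$ suffice.
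\end{theorem}

\begin{proof}
TBoxes are clearly closed under disjoint unions, and they are closed under global
simulations by Lemma~\ref{l:global}. For the converse put $k:=2^{q-1}-1$. Let
$\f{T}$ be the set of inclusions of length at most $k$ that $\phi$ entails. Let
$\I$ be a disjoint union of finitely many models of $\phi$, at least one, which
together refute all other inclusions of length at most $k$. Then
$\I\models\phi$, and the inclusions of length at most $k$ true in $\I$ are those
of $\f{T}$. Let $\J\in\K$ be a model of $\f{T}$, and form $\M$ and $\N$. We must
show that $\J\models\phi$.

We claim that $\I\Rightarrow\M$. A role inclusion true in $\I$ belongs to
$\f{T}$, so it holds in $\J$ and hence in $\M$. Now let
$\I\models D\sqsubseteq E$. There are two kinds of elements of $D^\M$.
\begin{itemize}
\item For an element $X$ of $\I^*$ we have $X\subseteq D^\I\subseteq E^\I$. So
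$X\in E^\M$ by (\ref{eq:power}) and Lemma~\ref{l:graft}\textit{(i)}.
\item For an element $(e,i)$ of the strip we have $e\in D^\J$. Then
$D^\I\neq\emptyset$, since otherwise $\f{T}$ would contain $D\sqsubseteq\neg B$
for a conjunct $B$ of $D$. So Lemma~\ref{l:graft}\textit{(iii)} applies to $E$
and $i$. The inclusion $D\sqsubseteq E'$ is true in $\I$ and therefore belongs to
$\f{T}$. Thus $e\in E'^{\J}$ and $(e,i)\in E^\M$.
\end{itemize}
The claim follows by Lemma~\ref{l:global}, and so $\M\models\phi$.

The disjoint union $\f{U}$ of $q$ copies of $\M$ is a model of $\phi$. By
rotation and Lemma~\ref{l:graft}\textit{(ii)}, every $k$-ball of $\N$ occurs in
$\M$. So Lemma~\ref{l:ef}, with $q-1$ in place of $q$, gives
$\f{U}\uplus\N\models\phi$. Every inclusion true in $\f{U}\uplus\N$ is true in
$\N$ and hence in $\J$. Therefore $\f{U}\uplus\N\Rightarrow\J$, and
$\J\models\phi$. \qed
\end{proof}

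Satisfiability has to be assumed, because every TBox is true when all names are
empty.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Size of the Rewritings}\label{size}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this section $s$ is an upper bound on both the size of $\phi$ and $|\Sigma|$.
There are $2^{2^{O(s)}}$ right concepts and inclusions of length less than $2^s$.
The question is whether a short formula can require doubly exponentially many of
them. To do so it must range over exponentially long words, although it can only
quantify over elements. We arrange the words in levels, so that the witnesses for
one level either serve as names for its words or make the whole next level true.

Fix $n\geq 1$ and role names $P,Q$. A {\em feature} of {\em level} $i$ is a pair
$(i,f)$ with $0\leq i\leq n+1$ and $f\in\set{o,a,b,c}$. Enumerate the features as
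$f_1,\dots,f_h$. A {\em letter} is a set $\alpha$ of features. It abbreviates the
role word
\[
P z_1 P z_2\cdots P z_h P,\qquad\text{where } z_j:=Q \text{ if } f_j\in\alpha,
\text{ and } z_j:=QQ^-Q \text{ otherwise}.
\]
We write $\alpha^-$ for the converse word. Since $Q^\J\subseteq(QQ^-Q)^\J$, in
every interpretation
\begin{equation}\label{eq:mono}
\alpha\subseteq\beta\quad\text{implies}\quad\beta^\J\subseteq\alpha^\J.
\end{equation}
Such zigzags are a familiar device for oriented paths \cite{Hell2004}. For
$0\leq i\leq n$ define the letters
\begin{gather*}
\lt{o}_i:=\set{(i,o)},\qquad
\lt{a}_i:=\lt{o}_i\cup\set{(i,a)},\qquad
\lt{b}_i:=\lt{o}_i\cup\set{(i,b)},\\
\lt{c}_i:=\lt{a}_i\cup\set{(i,c)},\qquad
\lt{d}_i:=\lt{a}_i\cup\set{\text{all features of level greater than } i}.
\end{gather*}
A {\em block} is a word $\alpha\beta^-$. For $Z\subseteq\set{0,\dots,2^i-1}$, the
words $u_i(Z)$ and $v_i(Z)$ consist of $2^i$ blocks each, numbered from $0$:
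\begin{itemize}
\item block $j$ of $u_i(Z)$ is $\lt{c}_i\lt{b}_i^-$ if $j\in Z$, and
$\lt{a}_i\lt{b}_i^-$ otherwise;
\item block $j$ of $v_i(Z)$ is $\lt{a}_i\lt{b}_i^-$ if $j\in Z$, and
$\lt{d}_i\lt{b}_i^-$ otherwise.
\end{itemize}
Let $p_0$ be the empty word, and put
\[
p_{i+1}:=p_i\,(\lt{o}_i\lt{o}_i^-)^{2^i}\,u_i(\set{0}),\qquad
E_i(Z):=\exists\,p_i\,u_i(Z)\,v_i(Z).\top .
\]
Let $C_n$ be the conjunction of all $E_i(Z)$ with $i\leq n$. Given an element $e$
of an interpretation $\J$, assign to each element $y$ the set
\[
\code_i(y):=\set{\,j<2^i \mid (e,y)\in(p_i\,u_i(\set{j}))^\J\,}.
\]

\begin{lemma}\label{l:names}
Let $i<n$ and let $e$ satisfy $E_i(Z)$. Then $Z=\code_i(y)$ for some $y$, or $e$
satisfies $E_{i+1}(Z')$ for every $Z'$.
\end{lemma}

\begin{proof}
Put $m:=2^i$. A witnessing walk reaches an element $y_0$ along $p_i$, and then
elements $y_1,\dots,y_{2m}$ along successive blocks. By (\ref{eq:mono}) we have
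$Z\subseteq\code_i(y_m)$. If equality holds we are done, so let
$j\in\code_i(y_m)\setminus Z$.

Replace the part of the walk up to $y_m$ by a walk along $p_i\,u_i(\set{j})$, and
rename $y_0,\dots,y_{m-1}$ accordingly. Now the block starting at $y_j$ is
$\lt{c}_i\lt{b}_i^-$, and the block starting at $y_{m+j}$ is
$\lt{d}_i\lt{b}_i^-$. By (\ref{eq:mono}), all $2m$ blocks can also be read as
$\lt{a}_i\lt{b}_i^-$ and as $\lt{o}_i\lt{o}_i^-$. The last word also leads from
$y_0$ to itself. So $(\lt{o}_i\lt{o}_i^-)^m$ leads from $y_0$ to $y_j$, and
$u_i(\set{0})$ leads from $y_j$ to $y_{m+j}$. Thus $p_{i+1}$ leads from $e$ to
$y_{m+j}$, which has a $\lt{d}_i$-successor $y'$. All letters of
$u_{i+1}(Z')\,v_{i+1}(Z')$ are subsets of $\lt{d}_i$, so this word can be read by
going back and forth between $y_{m+j}$ and $y'$. \qed
\end{proof}

\begin{lemma}\label{l:short}
$C_n$ is equivalent to a \FOL formula $\phi_n(x)$ of size $O(n^3)$.
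\end{lemma}

\begin{proof}
Consider the following condition on $e$. It satisfies $E_0(\emptyset)$ and
$E_0(\set{0})$ and, for all $i<n$ and all elements $y,y'$, it satisfies
\begin{equation}\label{eq:step}
E_{i+1}\bigl(\code_i(y)\cup\set{2^i+j\mid j\in\code_i(y')}\bigr).
\end{equation}
Clearly $C_n$ implies the condition. The converse is an induction on the level.
If $e$ satisfies all $E_i(Z)$, then by Lemma~\ref{l:names} it satisfies all
$E_{i+1}(Z')$, or every $Z$ is a value of $\code_i$. In the second case
(\ref{eq:step}) covers all $Z'$.

It remains to express the condition, with $x$ denoting $e$. On a one-element
domain $C_n$ says $P(x,x)\land Q(x,x)$, and a separate disjunct handles this
case. On larger domains a variable can represent a bit, namely whether it equals
$x$. Suppose that $\theta(\bar{\jmath},b,y,y')$ defines a sequence of binary
relations, indexed in binary by the bits $\bar{\jmath},b$, with $b$ the least
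significant. As in Stockmeyer \cite{Stockmeyer1974}, the formula
\[
\exists z\forall b\forall v\forall v'\bigl(((b\neq x\land v=y\land v'=z)\lor
(b=x\land v=z\land v'=y'))\to\theta(\bar{\jmath},b,v,v')\bigr)
\]
composes them in consecutive pairs, using $\theta$ only once. So a sequence of
$2^i$ relations can be composed with $O(i)$ additional symbols.

Each letter is defined by a formula of size $O(n)$. Hence, if ``$j\in Z$'' is
defined from the bits of $j$ by a formula of size $t$, then $u_i(Z)$ and $v_i(Z)$
are defined by formulas of size $O(n+t)$. The words
$(\lt{o}_i\lt{o}_i^-)^{2^i}$ and $u_i(\set{j})$, the latter with the bits of $j$
as parameters, need size $O(n)$. It follows in turn that $p_i$,
``$j\in\code_i(y)$'' and (\ref{eq:step}) need size $O(n^2)$. There are $n$
levels. \qed
\end{proof}

\begin{lemma}\label{l:large}
There is a finite interpretation $\f{S}$, with empty concept names, and an
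element $e_0\in C_n^{\f{S}}$ such that every subinterpretation in which $e_0$
satisfies $C_n$ has more than $2^{2^n}$ elements.
\end{lemma}

\begin{proof}
We first build a tree whose directed edges are labelled by letters. A block
$\alpha\beta^-$ is drawn as
$\bullet\xrightarrow{\alpha}\bullet\xleftarrow{\beta}\bullet$. The {\em trunk} is
a path that spells $p_n$ from $e_0$, and $e_i$ is its vertex after $p_i$. For
each $i\leq n$ and each $Z$, attach at $e_i$ a new path, the {\em branch} $(i,Z)$,
that spells $u_i(Z)\,v_i(Z)$. To obtain $\f{S}$, replace each edge by a path that
spells the role word of its label. Clearly $e_0$ satisfies $C_n$.

From a tree vertex, a letter $\alpha$ leads exactly to the heads of the outgoing
tree edges whose labels contain $\alpha$. Indeed, the first $P$ enters an
outgoing edge, say with label $\beta$. Reading $z_j$ stays within the $j$th
$Q$-segment of that edge, and the next $P$ can be read only at the far end of the
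segment. A single $Q$ does not reach the far end of a zigzag, so
$\alpha\subseteq\beta$. The converse is (\ref{eq:mono}), and $\alpha^-$ is
symmetric. We may therefore argue in the tree.

Call a block of the tree {\em rigid} if its second letter is $\lt{b}_i$. Its
first letter then contains $(i,a)$ but not $(i,b)$, and its second contains
$(i,b)$ but not $(i,a)$. So a walk that enters a run of such blocks, and itself
reads such blocks, has to advance along the run.

Take a walk from $e_0$ that witnesses $E_n(Z)$. We show by induction that it is
at $e_i$ after $p_i$. Assume this for some $i<n$. Consider the subtree made of
the trunk from $e_i$ to $e_{i+1}$ and the branches at $e_i$. No other edge
touching this subtree has a feature of level $i$, so the walk stays inside it
while reading $(\lt{o}_i\lt{o}_i^-)^{2^i}u_i(\set{0})$. The first letter
$\lt{c}_i$ of $u_i(\set{0})$ can be read in two ways.
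\begin{itemize}
\item It is read on the trunk. By rigidity the walk then arrives at $e_{i+1}$.
\item It is read in block $j$ of a branch $(i,Z')$, where $j\in Z'$. By rigidity
the walk then arrives at the start of block $j$ of $v_i(Z')$. The two edges there
are labelled $\lt{b}_i$ and $\lt{a}_i$. The next letter to be read contains
$(i+1,o)$, so this case is impossible.
\end{itemize}

From $e_n$ the walk enters a branch $(n,Z')$ and, by rigidity, follows it to its
tip. Reading $u_n(Z)$ requires $Z\subseteq Z'$. Reading $v_n(Z)$ requires
$Z'\subseteq Z$, because $\lt{d}_n\not\subseteq\lt{a}_n$. So every witness for
$E_n(Z)$ contains the tip of the branch $(n,Z)$, and there are $2^{2^n}$ such
tips. \qed
\end{proof}

\begin{theorem}\label{t:lower}
The following hold over arbitrary and over finite interpretations.
\begin{enumerate}
\item[(i)] If $\phi$ is equivalent to a conjunction of right concepts, or to a
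TBox, then it is equivalent to one of size $2^{2^{O(s)}}$.
\item[(ii)] Over two role names and one concept name, there are formulas of size
$O(n^3)$ that are equivalent to a conjunction of right concepts, but to none of
size less than $2^{2^n}$. The same holds for sentences and TBoxes.
\end{enumerate}
\end{theorem}

\begin{proof}
({\bf Upper bound}) Apply Theorems~\ref{t:concepts} and~\ref{t:tbox}, and count
the concepts and inclusions of length less than $2^s$.

({\bf Lower bound for conjunctions}) Let $C$ be a conjunction equivalent to
$\phi_n$. The one-element interpretation in which all atoms hold satisfies
$\phi_n$, so no conjunct of $C$ has a negated end. Choose witnesses in $\f{S}$
for all existential restrictions of $C$ at $e_0$. Together with $e_0$ they induce
a subinterpretation in which $e_0$ satisfies $C$, and hence $C_n$. By
Lemma~\ref{l:large}, $C$ has at least $2^{2^n}$ existential restrictions.

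({\bf Lower bound for TBoxes}) The sentence
$\psi_n:=\forall x(A(x)\to\phi_n(x))$ is equivalent to the TBox of all inclusions
$A\sqsubseteq E_i(Z)$. Let $\f{T}$ be any equivalent TBox. As before, it has no
negated ends. Put $A^{\f{S}}:=\set{e_0}$, so that $\f{S}\models\f{T}$. For each
$D\sqsubseteq E$ in $\f{T}$ with $e_0\in D^{\f{S}}$, choose witnesses for $E$ at
$e_0$. Let $\f{S}'$ be induced by these witnesses and $e_0$.

Role inclusions of $\f{T}$ hold in $\f{S}'$, because it is induced. Inclusions
with $A$ on the left hold by the choice of witnesses. The remaining inclusions
hold if we make $A$ empty in $\f{S}'$, as this gives a model of $\psi_n$.
Restoring $A$ leaves their left sides unchanged and can only enlarge their right
sides. So $\f{S}'\models\f{T}$, and $e_0$ satisfies $C_n$ in $\f{S}'$. Again
Lemma~\ref{l:large} gives the bound. \qed
\end{proof}

We now show that, for conjunctions, no such construction exists without inverse
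roles. Circuits below have unbounded fan-in and possibly negated inputs, and
inputs count towards their size.

\begin{proposition}\label{p:beame}
{\bf (Beame \cite{Beame1990})}
There is a constant $c>0$ such that, for all sufficiently large $n$ and all
$3\leq\kappa\leq\log n$, every circuit of depth $t$ that decides whether an
$n$-vertex graph has a $\kappa$-clique has size at least $n^{c\kappa/t^2}$.
\end{proposition}

A set $V$ of bit strings {\em shatters} a set $H$ of positions if every
assignment of bits to $H$ is realized by a string of $V$ that is long enough to
cover $H$. Pajor's proof of the Sauer--Shelah lemma \cite{Pajor1985} extends to
strings of different lengths as follows.

\begin{lemma}\label{l:shatter}
A finite prefix-free set $V$ of bit strings shatters at least $|V|$ sets.
\end{lemma}

\begin{proof}
This is clear for $|V|\leq 1$. Otherwise let $j$ be the position after the
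longest common prefix. As $V$ is prefix-free, every string has a $j$th bit, and
this bit splits $V$ into non-empty sets $V_0$ and $V_1$. Neither shatters a set
containing $j$. If one of them shatters $H$, so does $V$. If both do, then $V$
also shatters $H\cup\set{j}$. The claim follows by induction. \qed
\end{proof}

\begin{theorem}\label{t:forward}
Over arbitrary and over finite interpretations, if $\phi(x)$ is equivalent to a
conjunction of right concepts without inverse roles, then it is equivalent to
such a conjunction of size $2^{O(s^7)}$.
\end{theorem}

\begin{proof}
Let $C$ be the given conjunction, without repetitions. If it is unsatisfiable,
take $A\sqcap\neg A$. Otherwise fix $\J\in\K$ and $e\in C^\J$. We bound the size
of $C$ itself. Put $\ell:=2^s$.

({\bf Lengths}) Let $g$ exceed the length of every conjunct. On
$\Delta^\J\times\set{0,\dots,g}$, inherit concept names from $\J$ and draw a
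$P$-edge from $(d,i)$ to $(d',i+1)$ whenever $(d,d')\in P^\J$. As $C$ has no
inverse roles, $(e,0)$ satisfies $C$. By Lemma~\ref{l:local}\textit{(ii)}, it
still does so in its $(\ell-1)$-ball. That ball has no forward walk of length
$\ell$, so all conjuncts have length less than $\ell$.

({\bf Coding}) Let $W$ be the set of words $w$ such that some conjunct has the
form $\exists wP.L$. Code the $r\leq s$ role names by the $r$ unit vectors of
length $r$, and words letter by letter. Let $V$ be the set of codes of the
prefix-maximal words in $W$. It is prefix-free, and its strings have length at
most $r\ell$. There are $2^{O(s)}$ ends, so $C$ has size at most
$2^{O(s)}(|V|+1)$.

({\bf Reduction}) Suppose that $V$ shatters a set $H$ of $2\kappa^2$ positions,
where $\kappa\geq s$. Put $n:=4^\kappa$ and split $H$ into $\kappa$ groups of
$2\kappa$ positions. A word whose code covers $H$ then determines a
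$\kappa$-tuple of vertices in $\set{1,\dots,n}$.

A {\em test} $\tau$ selects two different groups and prescribes vertices $v,v'$
for them. It {\em allows} $P$ at step $i$ if having $P$ as the $i$th letter
contradicts none of the prescribed bits. It is a {\em defect} of a graph $G$ on
$\set{1,\dots,n}$ if $v$ and $v'$ are equal or non-adjacent.

A {\em label} is a set of basic concepts without inverse roles. The
interpretation $\J_G$ consists of a root, a sink, and all triples
$(\tau,i,\lambda)$ where $\tau$ is a test, $1\leq i\leq\ell$ and $\lambda$ is a
label. A triple has label $\lambda$, the sink has the empty label, and the root
is labelled by the inverse-free part of $\tp(e)$. Concept names hold as the
labels say. An element has outgoing $P$-edges only if its label contains
$\exists P$. In that case it has a $P$-edge to the sink and, in addition:
\begin{itemize}
\item $(\tau,i,\lambda)$ with $i<\ell$ has $P$-edges to all
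$(\tau,i+1,\lambda')$, provided that $\tau$ allows $P$ at step $i+1$;
\item the root has $P$-edges to all $(\tau,1,\lambda')$ such that $\tau$ is a
defect of $G$ and allows $P$ at step $1$.
\end{itemize}
Thus the inverse-free part of each type is the label. We claim that the root
satisfies $C$ iff $G$ has no $\kappa$-clique.

Suppose that there is no $\kappa$-clique. Conjuncts of length $0$ hold at the
root because they hold at $e$. For any other conjunct $\exists w.L$, extend $w$
to length $\ell$. The resulting tuple is not a clique, so it agrees with some
defect $\tau$. The root's label contains $\exists P$ for the first letter $P$ of
$w$. So we can read $w$ through the triples of $\tau$, using full labels on the
way and a label that satisfies $L$ at the last step.

Suppose that there is a $\kappa$-clique. By shattering, it is the tuple of some
$w\in W$, and $C$ has a conjunct $\exists wP.L$. A walk along $wP$ cannot visit
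the sink before its last step. So it would read $w$ through the triples of one
defect, and the clique would agree with that defect. This is impossible, and the
claim follows.

({\bf Counting}) The domain of $\J_G$ does not depend on $G$ and has at most
$2+\kappa^2n^24^s\leq n^4$ elements. Each atom of $\J_G$ is a constant or the
negation of an edge variable of $G$. Put $\phi$ in negation normal form, and take
one gate for each subformula and each assignment to its free variables. This
gives a circuit of depth $O(s)$ and size $n^{O(s)}$ that evaluates $\phi$ at the
root, and its dual decides $\kappa$-clique. By Proposition~\ref{p:beame},
$\kappa=O(s^3)$.

Subsets of shattered sets are shattered, so every set shattered by $V$ has
$O(s^6)$ positions. By Lemma~\ref{l:shatter},
$|V|\leq(r\ell+1)^{O(s^6)}=2^{O(s^7)}$. \qed
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
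\section{Negative Results}\label{neg}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In \cite[Theorem~2]{Thorne2014}, closure means that non-emptiness of $\phi^\I$ is
preserved along a relation between interpretations. A formula and a concept count
as equivalent there if they are non-empty in the same interpretations. The
disjunction argument that the same paper uses for assertions also applies to
concepts.

\begin{proposition}\label{p:norel}
With these definitions, no relation between interpretations characterizes the
left and right concepts. With our notion of equivalence,
Theorem~\ref{t:concepts}(i) fails if $\preceq$ is replaced by any relation in
which all sets $X$, or all sets $Y$, are singletons.
\end{proposition}

\begin{proof}
On one-element interpretations with empty roles, the two notions of equivalence
coincide. There every right concept is constant, a conjunction of concept names,
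or a negated concept name. So neither $A(x)\lor A'(x)$ nor
$\neg A(x)\land\neg A'(x)$ is equivalent to a right concept. But closure under a
relation between interpretations, or under one with singletons $X$, is inherited
by disjunctions. Closure under a relation with singletons $Y$ is inherited by
conjunctions. \qed
\end{proof}

\begin{proposition}
The length bounds of Theorems~\ref{t:concepts} and~\ref{t:tbox} are optimal for
every $q$, and the size bound of Theorem~\ref{t:forward} cannot be replaced by
$2^{o(s)}$.
\end{proposition}

\begin{proof}
Let $k\geq 1$. Let $\J$ be a $P$-path of length $k$ from $d$, with
$A'^{\J}=\set{d}$ and $A^\J=\emptyset$. Obtain $\I$ by adding a second $P$-path
of length $k$ from $d$, whose tip is in $A$. Folding the second path onto the
first preserves edges, and it preserves types except at that tip. The tip is at
distance at least $k$ from every element of $\J$. So a right concept of length
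less than $k$ that holds in $\I$ at an element of $\J$ also holds there in $\J$.
It follows that inclusions of length less than $k$ transfer from $\I$ to $\J$.
But $\exists P^k.A$ at $d$, and the inclusion $A'\sqsubseteq\exists P^k.A$, hold
in $\I$ and fail in $\J$. So both require length $k$.

By halving, $P^{2^j}$ is definable with rank $j$. Since
$2^{j+1}-1=2^j+(2^j-1)$, induction shows that $\exists P^{2^q-1}.A$ is definable
with rank $q$. Hence so is $A'\sqsubseteq\exists P^{2^{q-1}-1}.A$. Finally,
$\exists P^{2^n}.A$ is defined by a formula of size $O(n)$, by the composition
device of Lemma~\ref{l:short}. \qed
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{concl}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Over both arbitrary and finite interpretations, we have established the
following. \textit{(i)} Simulations between sets characterize \dl concepts, and
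their pointwise version characterizes conjunctions of concepts. \textit{(ii)}
Global simulations and disjoint unions characterize TBoxes among satisfiable
sentences. \textit{(iii)} The nesting depth needed at rank $q$ is exactly $2^q-1$
for concepts and, for $q\geq2$, exactly $2^{q-1}-1$ for TBoxes. \textit{(iv)} The
worst-case size of an equivalent conjunction or TBox is $2^{2^{s^{\Theta(1)}}}$,
while for conjunctions without inverse roles it is $2^{s^{\Theta(1)}}$. We leave
open the exact polynomials in \textit{(iv)}, and whether the singly exponential
bound extends to TBoxes without inverse roles.

\end{document}
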